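# Higher-order optimality conditions in Banach spaces for multiobjective programs generated by finitely many functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cone-constrained multiobjective problems on a Banach space whose data are possibly nonsmooth functions of finitely many $C^2$ functionals. Under a Legendre condition imposed only on the multipliers of small Morse index, and with no constraint qualification, we characterize strict local Pareto minima of every order by a test on single directions. If moreover the functionals are analytic, the outer maps are continuous and semialgebraic, and the cones and the outer constraint set are closed and semialgebraic, then the directional necessary conditions of all orders are jointly sufficient for weak local efficiency, and every strict local Pareto minimum has finite order.

*Mathematics Subject Classification:* 90C46, 90C29, 90C48.

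*Keywords:* Strict local Pareto minimum of order $n$, cone-constraint, Legendre form, Morse index, finite-dimensional reduction.

## 1. Introduction

Let $X$ be a real Banach space, let $Y$ and $Z$ be normed spaces, and let $Q\subsetneq Y$ and $S\subset Z$ be closed convex cones. Given $f:X\to Y$, $g:X\to Z$ and $C\subset X$, we study local efficiency with respect to $Q$ in the problem

$$\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad -g(x)\in S,\quad x\in C.$$

Its feasible set is denoted by $M$, and $\bar x\in M$ is fixed.

Luu [14], continuing Luu–Kien [15], obtained conditions of every order for (MP) in terms of the directional derivatives of Ginchev [5]. His necessary condition [14, Theorem 3.1] holds in any normed space, while his sufficient conditions [14, Theorems 4.1 and 4.2] require $\dim X<\infty$. In finite dimensions, exact directional characterizations of strict minima go back to Studniarski [20]; see [5], [6], [10], [12], [13] for scalar and vector variants. The passage from positivity in each direction to uniform growth uses compactness of the unit sphere. It fails even for polynomials on $\ell^2$.

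In infinite dimensions, the second-order theory uses uniform positivity (Maurer–Zowe [16]) or Legendre forms (see Bonnans–Shapiro [4]). At higher orders, a single functional with Fredholm Hessian can be reduced to finitely many variables (Gromoll–Meyer [7]; see also Sapronov [18]). For analytic functionals this leads to the inequality of Simon [19], which Rupp [17] extended to regular equality constraints. Problem (MP), however, can have a continuum of multipliers, and some of the corresponding Hessians can be non-Fredholm in a way that persists under perturbation (Example 5.6). The index theory of Agrachev (see [1, Chapter 20]) and Arutyunov [2] handles many multipliers without constraint qualifications, but at order two.

This paper gives a reduction of (MP) to finitely many parameters that preserves all orders at once. We assume that the data depend on $x$ through finitely many $C^2$ functionals, and that each multiplier whose index is less than the corank has a Legendre Hessian. Nothing is assumed about the other multipliers. The consequences are as follows.

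1. Strict local Pareto minima of order $n$ are characterized direction by direction. In particular, Theorems 4.1 and 4.2 of [14] hold without $\dim X<\infty$ (Theorem 5.1, Corollary 5.2).
2. For analytic functionals with closed, continuous, semialgebraic outer data, a strengthened form of the necessary conditions of [14], taken over all orders, is also sufficient (Theorem 4.1). Every strict local Pareto minimum then has finite order (Theorem 5.1).
3. For $C^n$ data with finite-dimensional images, semialgebraic cones and $C=X$, growth of order $n\ge2$ of the natural residual can be tested on polynomial arcs (Theorem 5.4).

Our two assumptions hold for every problem with $\dim X<\infty$. In Hilbert space the Legendre assumption is open and dense (Proposition 2.2), and for arbitrary outer data it cannot be weakened in corank one (Proposition 5.5). We do not claim that it is necessary in higher corank. Infinitely many pointwise constraints on an infinite-dimensional $X$ are in general not covered. To our knowledge, the reduction and these infinite-dimensional consequences are new.

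Section 2 contains the definitions and hypotheses, and Section 3 proves the reduction. Sections 4 and 5 treat necessary and sufficient conditions, respectively.

## 2. Preliminaries

As in [6], we scalarize by Hiriart-Urruty's oriented distance

$$\sigma(y)=\operatorname{dist}(y,-Q)-\operatorname{dist}(y,Y\setminus(-Q)).$$

This function is Lipschitz and positively homogeneous. It is negative exactly on $-\operatorname{int}Q$ and positive exactly outside $-Q$. Moreover, $\sigma(y-q)\le\sigma(y)$ for $q\in Q$. Put

$$F(x)=\sigma(f(x)-f(\bar x)).$$

The solution concepts of [11], [14] then read as follows. The point $\bar x$ is a *weakly local minimum* if $F(x)\ge0$ for all $x\in M\setminus\{\bar x\}$ near $\bar x$. It is a *strict local Pareto minimum* if $F(x)>0$ for these $x$. It is a *strict local Pareto minimum of order $n$* if $F(x)\ge\alpha\|x-\bar x\|^n$ for these $x$ and some $\alpha>0$.

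The contingent cone $K_C(\bar x)$ consists of the limits of vectors $v_j$ such that $\bar x+t_jv_j\in C$ for some $t_j\downarrow0$. For an integer $n\ge1$, define

$$d_n(v)=\liminf_{\substack{t\downarrow0,\ u\to v\\ \bar x+tu\in M}}\frac{F(\bar x+tu)}{t^n},\qquad
\alpha_n=\liminf_{\substack{x\to\bar x\\ x\in M\setminus\{\bar x\}}}\frac{F(x)}{\|x-\bar x\|^n}.$$

Empty lower limits are $+\infty$, so $d_n(v)=+\infty$ for $v\notin K_M(\bar x)$. The quantity $d_n$ is Studniarski's lower derivative [20] of $F$ relative to $M$. The convergence $u\to v$ is in norm.

The Ginchev derivatives [5] are defined recursively, for $j=0,1,\dots$, by

$$f^{(j)}(\bar x;v)=\lim_{t\downarrow0,\ u\to v}\frac{j!}{t^j}\Big[f(\bar x+tu)-\sum_{i<j}\frac{t^i}{i!}f^{(i)}(\bar x;v)\Big].$$

For a real-valued function, using lower limits throughout gives $f_-^{(j)}$. We write $dg(\bar x;v)$ for the Hadamard directional derivative, and $S_{g(\bar x)}$ for the closure of $\operatorname{cone}(S+g(\bar x))$.

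Our first hypothesis describes the structure of the problem.

**(H1)** There are a map $G:X\to\mathbb R^m$ of class $C^2$ near $\bar x$ and a closed convex cone $\mathcal K\subset\mathbb R^m$ such that, near $\bar x$,

$$f=\varphi\circ G,\qquad g=\psi\circ G,\qquad C=G^{-1}(D).$$

Here $D-\mathcal K\subset D$, and $\varphi(a-b)\in\varphi(a)-Q$, $\psi(a-b)\in\psi(a)-S$ for all $a\in\mathbb R^m$, $b\in\mathcal K$.

No regularity is required of $\varphi$, $\psi$ or $D$. For $x,x'$ near $\bar x$, (H1) gives

$$x\in M,\quad G(x')\in G(x)-\mathcal K\quad\Longrightarrow\quad x'\in M,\quad F(x')\le F(x).\tag{2.1}$$

Let $\mathcal K^*=\{\xi:\langle\xi,b\rangle\ge0\text{ for all }b\in\mathcal K\}$, and put

$$A=G'(\bar x),\quad N=\ker A,\quad E=(AX)^\perp,\quad k=\dim E,$$

$$\Sigma=\{\xi\in\mathcal K^*:|\xi|=1\},\qquad \Lambda=\Sigma\cap E,\qquad H_\xi(v)=\langle\xi,G''(\bar x)(v,v)\rangle.$$

We call $k$ the *corank* and the elements of $\Lambda$ *multipliers*. The *index* of $\xi$ is the supremum of the dimensions of the subspaces of $N$ on which $H_\xi$ is negative definite. A bounded quadratic form is called *Legendre* if it is at least $a\|v\|^2$, for some $a>0$, on a closed subspace of finite codimension. In Hilbert space this is the usual notion [4].

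**(H2)** The form $H_\xi$ is Legendre for every $\xi\in\Lambda$ of index less than $k$.

Some results need a further hypothesis.

**(H3)** The map $G$ is real analytic near $\bar x$, the spaces $Y,Z$ are Euclidean, the maps $\varphi,\psi$ are continuous and semialgebraic, and the sets $D,Q,S$ are closed and semialgebraic.

**Remark 2.1.** (a) For $\mathcal K=\{0\}$, the outer data $\varphi,\psi,D$ are arbitrary. If $\dim X<\infty$, we may take this cone and $G=\mathrm{id}$. Then $\Lambda=\emptyset$, so (H1) and (H2) hold for every problem.

(b) Suppose that $Y,Z$ are Euclidean, $f,g$ are $C^2$, and $C=X$. Then (H1) holds with $G=(f,g)$ and $\mathcal K=Q\times S$. We call this the *smooth case*. If $g(\bar x)=0$, then $\Lambda$ is the set of normalized Fritz John multipliers.

Higher-order conditions matter at degenerate points, which arise in families of problems. The next statement shows that a small perturbation achieves (H2) throughout such a family.

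**Proposition 2.2.** *Let $X$ be a Hilbert space, and fix $A$ and $\mathcal K$. Let $\mathcal H$ be the set of bounded symmetric bilinear maps $\Phi:X\times X\to\mathbb R^m$ for which (H2) holds with $G''(\bar x)=\Phi$. Then $\mathcal H$ is open. For every compact set $\mathcal C$ of bounded symmetric bilinear maps and every $\varepsilon>0$, there is $\Phi_0$ with $\|\Phi_0\|\le\varepsilon$ and $\mathcal C+\Phi_0\subset\mathcal H$.*

*Proof.* Being Legendre and having index at least $k$ are both open conditions. Since $\Lambda$ is compact, $\mathcal H$ is open.

Write $\xi\Phi=\langle\xi,\Phi\rangle$. The pairs $(\Phi,\xi)\in\mathcal C\times\Lambda$ for which $\xi\Phi$ is not Legendre form a compact set. Cover it by neighborhoods $U_i$ of finitely many of its points $(\Phi_i,\xi_i)$, on which

$$\|\xi\Phi-\xi_i\Phi_i\|<\varepsilon/4,\qquad\langle\xi,\xi_i\rangle>1/2.$$

Every closed subspace of finite codimension contains a unit vector $v$ with $\xi_i\Phi_i(v,v)<\varepsilon/4$. Choose such vectors successively, each orthogonal to the preceding ones for both the inner product and $\xi_i\Phi_i$. This gives mutually orthogonal $k$-dimensional subspaces $N_i\subset N$ on which $\xi_i\Phi_i(v,v)\le\varepsilon\|v\|^2/4$.

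Let $P_i$ be the orthogonal projection onto $N_i$, and set

$$\Phi_0(v,v')=-\varepsilon\sum_i\langle P_iv,P_iv'\rangle\,\xi_i.$$

Then $\|\Phi_0\|\le\varepsilon$, and $\xi(\Phi+\Phi_0)$ is negative definite on $N_i$ for $(\Phi,\xi)\in U_i$. The remaining forms stay Legendre, because $\Phi_0$ vanishes on a closed subspace of finite codimension. □

We shall use two classical facts on subanalytic sets [3], [9].

**(F1) Curve selection.** If $\mathcal A\subset\mathbb R^q$ is subanalytic and $a\in\operatorname{cl}\mathcal A$, there is an analytic curve $\zeta:(-1,1)\to\mathbb R^q$ with $\zeta(0)=a$ and $\zeta(s)\in\mathcal A$ for $0<s<1$.

**(F2) Łojasiewicz inequality.** Let $h_1,h_2$ be continuous subanalytic functions on a compact subanalytic set, with $h_1^{-1}(0)\subset h_2^{-1}(0)$. Then $|h_1|\ge\alpha|h_2|^n$ for some $\alpha>0$ and some integer $n\ge1$.

## 3. Reduction to finitely many parameters

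The following theorem shows that every point near $\bar x$ is dominated by a member of one fixed finite-dimensional family, at a comparable distance from $\bar x$. There is no error term, so it applies to all orders.

**Theorem 3.1.** *Let $G:X\to\mathbb R^m$ be $C^2$ near $\bar x$, let $\mathcal K$ be a closed convex cone, and assume (H2). Then there are*

- *a decomposition $X=V\oplus W$ with $\dim V<\infty$ and $W$ closed,*
- *a compact convex polytope $\Delta\subset E$,*
- *a $C^1$ map $w$ from a neighborhood of $\{0\}\times\Delta$ in $V\times E$ to $W$, with $w(0,\cdot)=0$,*

*and a constant $c\ge1$ with the following property. For every $x$ with $t=\|x-\bar x\|$ sufficiently small, there are $u,p\in V$ and $\theta\in\Delta$ such that*

$$G\big(\bar x+u+w(p,\theta)\big)\in G(x)-\mathcal K,\qquad t/c\le\|u\|\le ct,\qquad\|p\|\le ct.\tag{3.1}$$

*If $G$ is analytic, then $w$ can be taken analytic.*

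*Proof.* If $\dim X<\infty$, take $V=X$, $\Delta=\{0\}$ and $w=0$. Assume therefore that $\dim X=\infty$, $\bar x=0$ and $G(0)=0$. We shall construct points $y(\xi)$ of the required form, continuous in $\xi$, at which $\langle\xi,G\rangle$ is almost no larger than at $x$. A fixed point argument will then give (3.1).

*Step 1: coordinates.* Let $\pi$ be the orthogonal projection onto $E$. Choose a linear map $J:\mathbb R^m\to X$ with $AJ=I-\pi$. The map

$$\Theta(x)=x+J(G(x)-Ax)$$

satisfies $\Theta'(0)=I$ and $A\Theta(x)=(I-\pi)G(x)$. It is a local diffeomorphism, as regular as $G$. Replacing $G$ by $G\circ\Theta^{-1}$ changes neither $A$ nor $H_\xi$ for $\xi\in E$.

Moreover, $\Theta^{-1}(y)-y$ belongs to $J\mathbb R^m$ and is $O(\|y\|^2)$. We shall choose $V\supset J\mathbb R^m$, so (3.1) transfers back after changing $u$ by $O(t^2)$ and enlarging $c$. We may thus assume $(I-\pi)G(x)=Ax$. In particular, near $0$,

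$$y-x\in N\quad\Longrightarrow\quad G(y)-G(x)\in E,\quad |G(y)-G(x)|=O(\|x\|^2+\|y\|^2).\tag{3.2}$$

*Step 2: the family.* Let $\Sigma_E$ be the unit sphere of $E$, and let $\Lambda_0$ be the compact set of multipliers of index less than $k$.

Suppose that $\Lambda_0\ne\emptyset$. By (H2) and compactness, there are $a>0$ and a closed subspace $W_0\subset N$ of finite codimension on which $H_\xi\ge4a\|\cdot\|^2$ for all $\xi\in\Lambda_0$. The same inequality holds for $\xi$ in the convex hull of $\Lambda_0$. Hence there is a compact convex polytope $\Delta\subset E$, containing $\Lambda_0$ in its interior relative to $E$, such that $H_\theta\ge3a\|\cdot\|^2$ on $W_0$ for $\theta\in\Delta$. If $\Lambda_0=\emptyset$, put $\Delta=\{0\}$, $W_0=N$ and $a=1$.

Every point of the compact set $\Lambda\setminus\operatorname{int}\Delta$ has index at least $k$. A finite covering gives $b>0$, linear maps $J_i:\mathbb R^k\to N$ of norm at most one, and continuous functions $\beta_i:\Sigma_E\to[0,1]$, $1\le i\le l$, with two properties. First, at each point of a neighborhood of $\Lambda\setminus\operatorname{int}\Delta$, some $\beta_i$ equals one. Second,

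$$\langle\omega,G''(y)(J_iz,J_iz)\rangle\le-2b\quad\text{if }\beta_i(\omega)>0,\ |z|=1,\ y\text{ is near }0.\tag{3.3}$$

Consequently,

$$U=\{\omega\in\Sigma_E:\ \omega\in\Delta\text{ or }\beta_i(\omega)=1\text{ for some }i\}$$

is a neighborhood of $\Lambda$ in $\Sigma_E$.

Put $V_0=J\mathbb R^m+\sum_iJ_i\mathbb R^k$, and choose a unit vector $e\in N\setminus V_0$. Choose a decomposition $X=V\oplus W$, with $V\supset V_0+\mathbb Re$ finite-dimensional and $W\subset W_0$ closed. Let $P$ be the projection onto $V$ along $W$. Fix $\ell\in X^*$ with $\ell(e)=1$ and $\ell|_{V_0+W}=0$.

If $\Lambda_0=\emptyset$, put $w=0$. Otherwise consider the equation

$$\langle\theta,G'(p+w)\rangle\big|_W=0,\qquad w\in W.$$

It holds at $p=0$, $w=0$ for every $\theta\in E$. For $\theta\in\Delta$, its derivative in $w$ there is an isomorphism $W\to W^*$, since $H_\theta^{1/2}$ is an equivalent Hilbert norm on $W$. The implicit function theorem gives a solution near each point of $\{0\}\times\Delta$. These solutions agree on overlaps, because $w\mapsto\langle\theta,G(p+w)\rangle$ is strictly convex on a fixed small ball. The resulting map $w(p,\theta)$ has the stated regularity, and $\|w(p,\theta)\|=O(\|p\|)$ uniformly on $\Delta$.

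For small $x$ and $p=Px$, Taylor's formula on the affine space $p+W$ gives

$$\langle\theta,G(p+w(p,\theta))-G(x)\rangle\le-a\|p+w(p,\theta)-x\|^2\qquad(\theta\in\Delta\cap\Sigma_E).\tag{3.4}$$

If $\Lambda_0=\emptyset$, this statement is void.

From now on, fix a small $x\ne0$ and a number $\eta>0$, and put $t=\|x\|$, $p=Px$. All constants and smallness requirements below are independent of $x$ and $\eta$. Replacing $(e,\ell)$ by $(-e,-\ell)$ if necessary, we assume $\ell(p)\ge0$.

*Step 3: descent along negative subspaces.* This step is void if $k=0$. Let $\tau$ be the metric projection of $E$ onto $\Delta$. For $\omega\in\Sigma_E$, put

$$y_0(\omega)=p+w(p,\tau(\omega)).$$

Then $y_0-x\in N$ and $\|y_0\|=O(t)$. By (3.2), there is a constant $R>0$ such that

$$|G(y_0)-G(x)|+a\|y_0-x\|^2\le\tfrac12bR^2t^2.\tag{3.5}$$

Set $s_i(\omega)=Rt\beta_i(\omega)$. Given a continuous map $y_{i-1}:\Sigma_E\to X$, define $\gamma:\Sigma_E\to\mathbb R^k$ by

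$$\langle\gamma(\omega),z\rangle=\langle\omega,G'(y_{i-1}(\omega))J_iz\rangle\qquad(z\in\mathbb R^k).$$

There is a continuous nowhere vanishing map $\tilde\gamma$ with $|\tilde\gamma-\gamma|\le\eta$. Indeed, a smooth approximation of $\gamma$ has an image of measure zero, because $\dim\Sigma_E=k-1$, and we subtract a small vector outside that image. Put

$$z_i=-\tilde\gamma/|\tilde\gamma|,\qquad y_i=y_{i-1}+s_iJ_iz_i.$$

Then $\langle\gamma,z_i\rangle\le\eta$ and $\|y_i\|=O(t)$. Taylor's formula and (3.3) give

$$\langle\omega,G(y_i)-G(y_{i-1})\rangle\le\eta s_i-bs_i^2.$$

For small $t$ we have $\sum_is_i\le1$. Let $\omega\in U$ and add these inequalities. Use (3.4) if $\omega\in\Delta$, and use (3.5) if some $s_i$ equals $Rt$. In both cases,

$$\langle\omega,G(y_l)-G(x)\rangle\le\eta-a\|y_0-x\|^2-\frac b2\sum_is_i^2\le\eta-2\kappa\|y_l-x\|^2,\tag{3.6}$$

where $2\kappa=\min\{a,b/2\}/(l+1)$.

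Now let $\mathcal B=\{\xi\in\mathcal K^*:|\xi|\le1\}$. For $\xi\in\mathcal B$, write $\chi=\min\{1,2|\pi\xi|\}$ and $\omega=\pi\xi/|\pi\xi|$, and put

$$\theta(\xi)=\tau(\chi\omega),\qquad q(\xi)=\chi\,(y_l(\omega)-y_0(\omega)),\qquad\hat y(\xi)=p+q(\xi)+w(p,\theta(\xi)).$$

Products with $\chi$ are understood as zero where $\pi\xi=0$. These maps are continuous, with $q\in V_0\cap N$, $\hat y-x\in N$ and $\|\hat y\|=O(t)$. The set

$$U'=\{\xi\in\Sigma:\ |\pi\xi|\ge1/2,\ \omega\in U\}$$

is a neighborhood of $\Lambda$ in $\Sigma$. On it $\hat y(\xi)=y_l(\omega)$, so (3.2) and (3.6) yield

$$\langle\xi,G(\hat y)-G(x)\rangle\le\eta-\kappa\|\hat y-x\|^2\qquad(\xi\in U').\tag{3.7}$$

*Step 4: keeping away from the origin.* We have $\hat y=P\hat y+w(p,\theta)$ and $\|p\|\le\|P\hat y\|+\|P\|\,\|\hat y-x\|$. Hence, for a constant $c_1\ge1$,

$$t\le c_1\big(\|P\hat y\|+\|\hat y-x\|\big).$$

For $0<\varepsilon\le1/(2c_1)$, put

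$$h(\xi)=\max\{0,\varepsilon t-\|P\hat y(\xi)\|\},\qquad\check y=\hat y+he.$$

Where $h>0$, we have $\|\hat y-x\|\ge t/(2c_1)$. Since $Ae=0$, we also have $|G(\check y)-G(\hat y)|\le c_2th\le c_2\varepsilon t^2$, with $c_2$ independent of $\varepsilon$. Fix $\varepsilon$ so small that $c_2\varepsilon\le\kappa/(4c_1^2)$. By (3.7) and (3.2),

$$\langle\xi,G(\check y)-G(x)\rangle\le\eta\ \text{ on }U',\qquad|G(\check y)-G(x)|\le c_3t^2\ \text{ on }\mathcal B.\tag{3.8}$$

Furthermore, $h\le\ell(p)+h=\ell(P\check y)$ and $\varepsilon t\le\|P\hat y\|+h\le\|P\check y\|+2h$. Therefore

$$\|P\check y(\xi)\|\ge\frac{\varepsilon t}{1+2\|\ell\|}\qquad(\xi\in\mathcal B).\tag{3.9}$$

*Step 5: a first-order correction.* The closure of $\Sigma\setminus U'$ is compact and misses $E$. Choose $\mu>0$ such that $|\xi-\pi\xi|\ge2\mu$ on it. Put

$$\beta(\xi)=\max\{0,|\xi-\pi\xi|-\mu\},\qquad y(\xi)=\check y(\xi)-2c_3\mu^{-3}t^2\beta(\xi)J\xi.$$

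On the segment joining $\check y$ and $y$ we have $G'=A+O(t)$. Where $\beta>0$, we have $\langle\xi,AJ\xi\rangle=|\xi-\pi\xi|^2\ge\mu^2$. Thus, for small $t$,

$$\langle\xi,G(y)-G(\check y)\rangle\le-c_3t^2\beta(\xi)/\mu.$$

Since $\beta\ge\mu$ on $\Sigma\setminus U'$, it follows from (3.8) that

$$\langle\xi,G(y(\xi))-G(x)\rangle\le\eta\qquad(\xi\in\Sigma).\tag{3.10}$$

The correction belongs to $V$ and is $O(t^2)$. By (3.9), every $y(\xi)$ with $\xi\in\mathcal B$ therefore has the form $u+w(p,\theta)$, where $\theta\in\Delta$ and $t/c\le\|u\|\le ct$ for a fixed $c\ge\|P\|$.

*Step 6: the fixed point.* Put $\Psi(\xi)=G(y(\xi))-G(x)-2\eta\xi$. Apply Brouwer's theorem to the map sending $\xi$ to the metric projection of $\xi+\Psi(\xi)$ onto $\mathcal B$. It gives $\xi\in\mathcal B$ such that

$$\langle\xi'-\xi,\Psi(\xi)\rangle\le0\qquad(\xi'\in\mathcal B).$$

Taking $\xi'=0$ shows that $\langle\xi,\Psi(\xi)\rangle\ge0$. By (3.10), this forces $|\xi|<1$. We can therefore take $\xi'=\xi+s\xi''$, for any $\xi''\in\mathcal K^*$ and small $s>0$. The bipolar theorem gives $\Psi(\xi)\in-\mathcal K$.

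Thus $G(u+w(p,\theta))-G(x)$ is within $2\eta$ of $-\mathcal K$ for some $(u,\theta)$ in the compact set $\{u\in V:t/c\le\|u\|\le ct\}\times\Delta$. This set does not depend on $\eta$. Letting $\eta\downarrow0$ proves (3.1). □

Step 2 is the classical Lyapunov–Schmidt construction with the multiplier as a parameter. The comparison of index with corank comes from [1], [2], and Step 6 is the variational inequality argument of Hartman–Stampacchia [8]. Steps 3–5 join these ingredients while preserving exact domination and the distance from $\bar x$ up to a constant.

It is convenient to restate the result. Fix a Euclidean norm $|\cdot|$ on $V$, and put

$$\Omega=\{\zeta=(u,p,\theta)\in V\times V\times\Delta:\ |p|\le c'|u|,\ |u|\le\delta\},\qquad\Gamma(\zeta)=\bar x+u+w(p,\theta).$$

Here $c'$ is a large constant and $\delta>0$ is as small as we please. The set $\Omega$ is compact and semialgebraic. On it $\|\Gamma(\zeta)-\bar x\|\asymp|u|$, where $\asymp$ means comparability up to positive constants. By Theorem 3.1, every $x$ near $\bar x$ admits $\zeta\in\Omega$ with

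$$G(\Gamma(\zeta))\in G(x)-\mathcal K,\qquad|u|\asymp\|x-\bar x\|.\tag{3.11}$$

Under (H1)–(H3), the map $G\circ\Gamma$ is analytic near $\Omega$. Hence $\Omega_M=\{\zeta\in\Omega:\Gamma(\zeta)\in M\}$ is compact and subanalytic, and $F\circ\Gamma$ is continuous and subanalytic on $\Omega$.

**Lemma 3.2.** *For every $v\ne0$ we have $d_n(v)\ge\alpha_n\|v\|^n$. If (H1) and (H2) hold and $\alpha_n<+\infty$, then $d_n(v)\le\alpha_n$ for some $v\ne0$.*

*Proof.* The first assertion follows from the definitions. For the second, choose $x_j\in M\setminus\{\bar x\}$ with $t_j=\|x_j-\bar x\|\to0$ and $F(x_j)/t_j^n\to\alpha_n$. Let $x_j'=\bar x+u_j+w(p_j,\theta_j)$ be given by Theorem 3.1. Along a subsequence,

$$u_j/t_j\to u\ne0,\qquad p_j/t_j\to p,\qquad\theta_j\to\theta.$$

Since $w$ is $C^1$ and $w(0,\cdot)=0$, we obtain the norm convergence

$$(x_j'-\bar x)/t_j\to v:=u+\partial_pw(0,\theta)p.$$

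The component of $v$ in $V$ is $u$, so $v\ne0$. By (2.1), $x_j'\in M$ and $F(x_j')\le F(x_j)$. Hence $d_n(v)\le\alpha_n$. □

## 4. Higher-order necessary conditions for efficiency

At a weakly local minimum, the condition

$$(N_n)\qquad d_n(v)\ge0\quad\text{for all }v\ne0$$

clearly holds for every $n$. We first determine how much information these conditions carry.

**Theorem 4.1.** *Assume (H1) and (H2).*

(i) *Condition $(N_n)$ holds if and only if, for every $\varepsilon>0$, we have $F(x)\ge-\varepsilon\|x-\bar x\|^n$ for all $x\in M$ sufficiently near $\bar x$.*

(ii) *If (H3) also holds, then $\bar x$ is a weakly local minimum of (MP) if and only if $(N_n)$ holds for every $n$. If $\bar x$ is not such a minimum, there are an analytic arc $x(s)$ with $x(0)=\bar x$ and an integer $\nu\ge1$ such that*

$$x(s)\in M,\qquad F(x(s))\le-s^\nu\qquad\text{for all small }s>0.\tag{4.1}$$

*Proof.* By Lemma 3.2, $(N_n)$ is equivalent to $\alpha_n\ge0$. This proves (i).

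For (ii), suppose that $\bar x$ is not a weakly local minimum. By (3.11) and (2.1), the subanalytic set

$$\{\zeta\in\Omega_M:F(\Gamma(\zeta))<0\}$$

has a limit point with $u=0$, and hence with $p=0$. Take an analytic curve $\zeta(s)$ as in (F1), starting at this point, and put $x(s)=\Gamma(\zeta(s))$. This arc is analytic and starts at $\bar x$. For small $s>0$, it is feasible and $F(x(s))<0$. Applying (F2) to $F(x(s))$ and $s$, and increasing the exponent, gives (4.1).

The arc is nonconstant, so $x(s)=\bar x+s^lv+O(s^{l+1})$ with $l\ge1$ and $v\ne0$. Choose $n$ with $nl\ge\nu$. Taking $t=s^l$ in the definition of $d_n$ gives $d_n(v)\le-1$. Thus $(N_n)$ fails. □

**Remark 4.2.** The conditions $(N_n)$ imply those of [14, Theorem 3.1] in every nonzero direction. Indeed, if $v\in K_C(\bar x)$ and $-dg(\bar x;v)\in\operatorname{int}S$, then $v\in K_M(\bar x)$. For such $v$, the inclusion $f^{(0)}(\bar x;v)-f(\bar x)\in-\operatorname{int}Q$ would give $d_1(v)=-\infty$. If $f^{(0)}(\bar x;v)=f(\bar x)$, the derivatives of orders $1,\dots,n-1$ vanish, and $f^{(n)}(\bar x;v)$ exists, then

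$$d_n(v)=\sigma\big(f^{(n)}(\bar x;v)\big)/n!.$$

The new content of Theorem 4.1 is the converse implication in infinite dimensions.

If a strictly feasible direction of the kind used in [14] exists, the arc can be made polynomial.

**Corollary 4.3.** *In the smooth case, assume (H2) and (H3), and suppose that $-g'(\bar x)v_0\in\operatorname{int}S$ for some $v_0$. Then $\bar x$ is a weakly local minimum if and only if it is one for the restriction of (MP) to every finite-dimensional affine subspace through $\bar x$.*

*Proof.* Necessity is clear. Suppose that $\bar x$ is not a weakly local minimum, and take an arc satisfying (4.1). Let $y(s)$ be the Taylor polynomial of degree $\nu+1$ of $x(s)+s^{\nu+1}v_0$. For small $s>0$,

$$g(y(s))=g(x(s))+s^{\nu+1}\big(g'(\bar x)v_0+o(1)\big)\in-S,$$

and $F(y(s))\le-s^\nu+O(s^{\nu+1})<0$. The polynomial arc $y$ lies in a finite-dimensional affine subspace through $\bar x$. □

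A standard example shows that (H2) cannot be omitted.

**Example 4.4.** Consider the unconstrained problem with $X=\ell^2$, $Q=\mathbb R_+$ and

$$f(x)=\sum_jx_j^2/j-\|x\|^4.$$

At $\bar x=0$ we have $d_1=0$, and $d_n(v)>0$ for all $n\ge2$ and $v\ne0$. Nevertheless, $f(te_j)<0$ for $t>j^{-1/2}$, so $0$ is not a local minimum. Without the quartic term, $0$ is a strict minimum having no finite order. In both cases the only multiplier has index zero, and its Hessian is not Legendre.

## 5. Higher-order sufficient conditions for efficiency

We now remove the finite dimensionality of $X$ from the sufficient conditions. No uniformity in the direction is assumed.

**Theorem 5.1.** *Assume (H1) and (H2).*

(i) *The point $\bar x$ is a strict local Pareto minimum of order $n$ of (MP) if and only if $d_n(v)>0$ for every $v\in K_M(\bar x)\setminus\{0\}$.*

(ii) *If (H3) also holds and $\bar x$ is a strict local Pareto minimum, then it is a strict local Pareto minimum of some finite order.*

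*Proof.* Strict minimality of order $n$ means that $\alpha_n>0$. Thus (i) follows from Lemma 3.2.

For (ii), choose $\delta$ so small that $F>0$ on $\Gamma(\Omega_M)\setminus\{\bar x\}$. On $\Omega_M$, the function $F\circ\Gamma$ is then nonnegative and vanishes only where $u=0$. By (F2), $F(\Gamma(\zeta))\ge\alpha|u|^n$ on $\Omega_M$ for some $\alpha>0$ and $n$. For $x\in M$ near $\bar x$, take $\zeta$ as in (3.11). By (2.1), $\zeta\in\Omega_M$ and

$$F(x)\ge F(\Gamma(\zeta))\ge\alpha|u|^n\ge\alpha'\|x-\bar x\|^n,$$

with $\alpha'>0$ independent of $x$. □

**Corollary 5.2.** *Assume (H1) and (H2), and let $dg(\bar x;v)$ exist for all $v\in K_C(\bar x)\setminus\{0\}$. Suppose that for each such $v$ with $-dg(\bar x;v)\in S_{g(\bar x)}$, there is $j\in\{1,\dots,n\}$ for which one of the following conditions holds.*

$(A_j)$ *$f^{(0)}(\bar x;v)=f(\bar x)$, $f^{(h)}(\bar x;v)=0$ for $1\le h<j$, and $f^{(j)}(\bar x;v)$ exists and lies outside $-Q$.*

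$(B_j)$ *$Y=\mathbb R^r$, $Q=\mathbb R^r_+$, and some component $f_i$, possibly depending on $v$, satisfies $f^{(0)}_{i,-}(\bar x;v)\ge f_i(\bar x)$, $f^{(h)}_{i,-}(\bar x;v)\ge0$ for $1\le h<j$, and $f^{(j)}_{i,-}(\bar x;v)>0$.*

*Then $\bar x$ is a strict local Pareto minimum of order $n$ of (MP).*

*Proof.* Let $v\in K_M(\bar x)\setminus\{0\}$. Then $v\in K_C(\bar x)$, and passing to the limit along feasible points gives $-dg(\bar x;v)\in S_{g(\bar x)}$.

Under $(A_j)$, we have $d_j(v)=\sigma(f^{(j)}(\bar x;v))/j!>0$. Under $(B_j)$, the first strict inequality in the list gives $\gamma>0$ such that $f_i(\bar x+tu)-f_i(\bar x)\ge\gamma t^j$ for small $t>0$ and $u$ near $v$. Again $d_j(v)>0$. Since $j\le n$, it follows that $d_n(v)>0$, and Theorem 5.1 applies. □

**Remark 5.3.** By Remark 2.1(a), Theorems 4.1 and 4.2 of [14] are contained in the case $\dim X<\infty$ of Corollary 5.2. In that case, Theorem 5.1(i) is the known characterization [20] applied to $F$ on $M$.

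In the smooth case there is a test that does not involve the feasible set. Put

$$\rho(x)=\operatorname{dist}\big((f(x)-f(\bar x),g(x)),-(Q\times S)\big).$$

**Theorem 5.4.** *In the smooth case, assume (H2). Let $f,g$ be $C^n$ near $\bar x$, where $n\ge2$, and let $Q,S$ be semialgebraic. The following are equivalent.*

(a) *There is $\alpha>0$ such that $\rho(x)\ge\alpha\|x-\bar x\|^n$ near $\bar x$.*

(b) *No nonconstant polynomial arc $y(s)$ with $y(0)=\bar x$ satisfies $\rho(y(s))=o(\|y(s)-\bar x\|^n)$ as $s\downarrow0$.*

*Either condition implies that $\bar x$ is a strict local Pareto minimum of order $n$. Conversely, if $f,g$ are analytic and $\bar x$ is a strict local Pareto minimum, then (a) and (b) hold for some $n$.*

*Proof.* Clearly (a) implies (b). It also implies strict minimality of order $n$, since $\rho(x)=\operatorname{dist}(f(x)-f(\bar x),-Q)$ on $M$.

To prove that (b) implies (a), replace $G=(f,g)$ by its Taylor polynomial of degree $n$ at $\bar x$. This preserves (H2) and changes $\rho$ by $o(\|x-\bar x\|^n)$, so it also preserves (a) and (b). We may therefore assume that $G$ is analytic.

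The domination in (3.11) gives $\rho(\Gamma(\zeta))\le\rho(x)$. Hence, if (a) fails, the subanalytic set

$$\{(\zeta,\varepsilon)\in\Omega\times(0,1):\ u\ne0,\ \rho(\Gamma(\zeta))\le\varepsilon|u|^n\}$$

has a limit point with $u=0$ and $\varepsilon=0$. By (F1), we obtain an analytic arc $x(s)=\Gamma(\zeta(s))$ and an integer $l\ge1$ such that

$$\|x(s)-\bar x\|\asymp s^l,\qquad\rho(x(s))=o(s^{nl}).$$

Let $y(s)$ be its Taylor polynomial of degree $nl$. Since $\rho$ is Lipschitz near $\bar x$, the same two estimates hold for $y$. Thus (b) fails.

Finally, suppose that the original data are analytic and that $\bar x$ is a strict local Pareto minimum. Then $\rho>0$ on a punctured neighborhood of $\bar x$. For small $\delta$, (F2) gives $\rho(\Gamma(\zeta))\ge\alpha|u|^n$ on $\Omega$ for some $n\ge2$. Now (3.11) yields (a). □

In corank one, with arbitrary outer data, (H2) is the weakest condition on the first two derivatives of $G$ under which Theorem 5.1(i) can hold.

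**Proposition 5.5.** *Let $X$ be a Hilbert space, $\mathcal K=\{0\}$ and $k=1$, and suppose that (H2) fails for $G$. Then there is a $C^2$ map $\tilde G$, with the same value and first two derivatives at $\bar x$, and a scalar problem satisfying (H1) with $\tilde G$, such that $d_4(v)>0$ for all $v\ne0$ but $\bar x$ is not a local minimum.*

*Proof.* We use the coordinates of Step 1 in the proof of Theorem 3.1. The change of variables is tangent to the identity, so it preserves $d_n$.

There is $\xi\in\Lambda$ such that $H_\xi\ge0$ on $N$ and $H_\xi$ is not Legendre. Choose an orthonormal sequence $e_j\in N$ with $H_\xi(e_j)\to0$. Let $\beta$ be a smooth function supported in $[-1/4,1/4]$, with $\beta(0)=1$. Put

$$t_j=4^{-j},\qquad\varepsilon_j=H_\xi(e_j)+2t_j^2,\qquad b(x)=\sum_j\varepsilon_jt_j^2\,\beta\big(\|x/t_j-e_j\|^2\big).$$

The summands are supported in the disjoint balls $\|x-t_je_j\|\le t_j/2$. Their derivatives of order $i\le2$ are $O(\varepsilon_jt_j^{2-i})$. Thus $b$ is $C^2$ and vanishes at $0$ together with its first two derivatives. Define

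$$f(x)=\tfrac12H_\xi(x)+\|x\|^4-b(x),\qquad\tilde G(x)=Ax+f(x)\xi,$$

and minimize $f=\langle\xi,\tilde G\rangle$ subject to $Ax=(I-\pi)\tilde G(x)=0$. The map $\tilde G$ has the required derivatives, and $M=N$.

On the $j$th ball we have $\langle x,e_j\rangle\ge\frac{\sqrt3}{2}\|x\|$. For any $v\ne0$ we have $\langle v,e_j\rangle\to0$, so a small conical neighborhood of $v$ meets only finitely many of these balls. Hence $d_4(v)\ge\|v\|^4$. On the other hand, $t_je_j\in M$ and $f(t_je_j)<0$. □

The same construction shows that $C^2$ regularity cannot be lowered to $C^{1,1}$. On $\ell^2$, take $\varepsilon_j=2$ and $f(x)=\|x\|^2-b(x)$. This function is $C^{1,1}$ and has the coercive second Ginchev derivative $f^{(2)}(0;v)=2\|v\|^2$. Yet $f(t_je_j)=-t_j^2$.

The last example has non-Fredholm Hessians and is covered by our results.

**Example 5.6.** Let $X=\mathbb R\times\ell^2$, with points $(p,z)$. Let $L$ be the diagonal operator with entries $1,1,-1,-1,\tau_1,\tau_2,\dots$, where $(\tau_j)$ is a dense sequence in $[-1/2,1/2]$. Take $Q=\mathbb R_+$, $S=\{0\}$, $C=X$, $\bar x=0$, and

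$$f(p,z)=\|z\|^2+R_1(p,z),\qquad g(p,z)=\langle Lz,z\rangle+R_2(p,z),$$

where $R_1,R_2$ are arbitrary analytic functions that are $O(\|(p,z)\|^3)$.

Here $A=0$ and $k=2$. The multipliers are the unit vectors $\xi=(\lambda,\mu)$ with $\lambda\ge0$, and

$$H_\xi(p,z)=2\langle(\lambda I+\mu L)z,z\rangle.$$

If $|\mu|>\lambda$, the index is at least two. If $|\mu|\le\lambda$, the form is Legendre. Thus (H1)–(H3) hold, and Theorems 4.1, 5.1 and 5.4 apply for every choice of $R_1,R_2$.

For $|\mu|\ge2\lambda$, the Hessian is not Fredholm. Some non-Fredholm Hessian remains after every small perturbation of $G''(0)$, because the bottom of the essential spectrum depends continuously on $\xi$ and changes sign on the connected set $\Lambda$.

In particular, let $R_1=0$ and $R_2=-p^n$, with $n\ge3$. On $M$ we have $\|z\|^2\ge|p|^n$. For $v=(v_p,v_z)$, it follows that $d_n(v)\ge|v_p|^n$, while $d_n(v)=+\infty$ if $v_z\ne0$. By Theorem 5.1, the origin is a strict local minimum of order $n$. The feasible arc $(s^2,s^ne_1)$ shows that no smaller order is possible. When $n$ is odd, no Lagrangian $\lambda f+\mu g$ has a strict local minimum at the origin.
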